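# The Critical Dimension for Shrinkage Estimation under Power Bounds on the Variance Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many independent observations are needed before some shrinkage estimator of their means improves uniformly on the observations themselves, when the relation between variance and mean is known only approximately. Suppose that an observation with large mean $\theta$ has variance at least $\theta^a/K$ and fourth central moment at most $K\theta^{2b}$, where $0\le a\le b\le 1$. We prove that, for all sufficiently large $K$, a vector of $n$ independent observations of this kind is inadmissible under squared error loss if and only if $n\ge3$ and $(1-a)/(1-b)\le 2^n(n-1)^{n-1}/n^n$, the ratio being read as $1$ when $a=b$. The dominating estimator uses no parametric form, and it applies to $n$ independent vectors of any dimension $p$ with arbitrary dependence within each vector. The threshold is sharp already among natural exponential families. Consequently, every integer $n\ge 3$ is the exact dimension at which the maximum likelihood estimator of the means first becomes inadmissible in some one-parameter exponential family.

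## 1 Introduction

Stein (1956) discovered that three independent normal observations do not admissibly estimate their own means, although two do. James and Stein (1961) gave an explicit improvement, and they showed that a fourth moment can replace normality in location problems with known variance. When the variance changes with the mean, the classical results rest on integration-by-parts identities for particular families. These include the results of Peng (1975) for Poisson means, and those of Hudson (1978), Berger (1980), Hwang (1982), and Ghosh, Hwang and Tsui (1983).

A more recent literature assumes only a relation between the variance and the mean. Xie, Kou and Brown (2016) constructed semi-parametric shrinkage estimators for quadratic variance functions. Siapoutis, Richards and Sriperumbudur (2020), motivated by the diagonal natural exponential families of Bar-Lev et al. (1994), considered $n$ independent vectors in $\mathbb R^p$ with unspecified dependence within each vector. Their theory is asymptotic, and their evidence of superiority over the maximum likelihood estimator at finite $n$ comes from simulation. This leaves open whether information about the variance function is enough for Stein's phenomenon itself, that is, for an improvement at fixed $n$ that holds for all means and all distributions in the model.

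We answer this question when the variance is known to lie between two powers of the mean, with exponents $0\le a\le b\le1$, and the fourth moment obeys the corresponding upper bound. Put

$$\lambda=\frac{1-a}{1-b},\qquad \lambda_n=\frac{2^n(n-1)^{n-1}}{n^n},$$

with $\lambda=1$ if $a=b=1$ and $\lambda=\infty$ if $a<b=1$. For independent real observations, an improvement exists for all values of the constants in the bounds exactly when

$$n\ge3\quad\text{and}\quad\lambda\le\lambda_n. \tag{1.1}$$

Thus three observations suffice if the variance function is known up to a bounded factor, however large. Uncertainty about the exponent is more costly. For $a=0$, three observations suffice exactly when $b\le5/32$, four suffice exactly when $b\le11/27$, and $b=1/2$ requires five. Since $\lambda_n\sim2^n/(en)$, the number required grows like $\log_2\lambda$. For vector observations, (1.1) is sufficient for every $p$, and it is necessary for every $p$ when $a=0$.

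The obstructions are natural exponential families, so the critical dimension of such a family can be any integer from three upward. The closest earlier result is that of Brown (1980), who obtained arbitrary critical dimensions for normal means by letting the weights in the loss depend on the parameter. Here the loss is unweighted and the estimator is the maximum likelihood estimator. Berger (1980) found critical dimension two for gamma scale problems, and Gutmann (1982) showed that the phenomenon is absent on finite sample spaces. The case $a=b=0$ is related to Brown (1975), who studied location problems with incompletely known loss weights.

Our estimator is an infinite sum of corrections, each acting on one coordinate and moving the harm done by the preceding correction farther out. This adapts the familiar device of solving a divergence equation one coordinate at a time. The admissibility proof uses weights of small energy, in the spirit of Blyth (1951) and Brown and Hwang (1982). Both arguments lead to the same linear delay inequality, and $\lambda_n$ is its oscillation threshold. The elementary ratio argument for such thresholds is known from the theory of difference equations; see Erbe and Zhang (1989).

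Section 2 defines the models. Section 3 constructs the dominating estimator, and Section 4 proves the converse. Section 5 specializes the results to exponential families and quadratic variance functions. Two longer lemmas are proved in the appendices.

## 2 Variance classes and natural exponential families

Fix $0\le a\le b\le1$ and $K\ge1$. Let $\mathcal C(a,b,K)$ consist of the laws of real random variables $X$ with finite variance such that, whenever the mean $\theta=EX$ is at least $K$,

(A) $\operatorname{Var}(X)\ge\theta^a/K$,

(B) $E(X-\theta)^4\le K\theta^{2b}$.

Nothing further is assumed when $\theta<K$. The class increases with $K$ and with $b$. The model $\mathcal P_{n,p}(a,b,K)$ consists of the laws of all $n\times p$ matrices $Y=(Y_{ij})$ that have independent rows and whose entries have laws in $\mathcal C(a,b,K)$.

We estimate $\theta=EY$ under the loss $|\hat\theta-\theta|^2/np$, where $|\cdot|$ is the Euclidean norm. By convexity it suffices to consider nonrandomized estimators. The risk of $Y-h(Y)$ is at most that of $Y$ if and only if $h(Y)$ is square integrable and

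$$E|h(Y)|^2\le2E\langle Y-\theta,h(Y)\rangle. \tag{2.1}$$

By the Cauchy–Schwarz inequality, (2.1) implies

$$E|h(Y)|^2\le4E|Y-\theta|^2. \tag{2.2}$$

We write $\gamma=\lambda-1$. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $n,a,b$, and also on $K$ in Section 3 and Appendix A. For $n\ge2$,

$$\lambda_n=\max_{1\le q\le2}q^{n-1}(2-q), \tag{2.3}$$

with the maximum attained at $q=2(n-1)/n$. In particular, $1=\lambda_2<\lambda_3<\cdots$.

A measure $\mu$ on $\mathbb R^n$ generates the *natural exponential family* $P_\eta(dx)\propto e^{\langle\eta,x\rangle}\mu(dx)$. Its *natural parameter space* is the interior of the set on which the normalizing integral is finite. In one dimension the variance, regarded as a function $V(\theta)$ of the mean, is the *variance function*, and $d\theta/d\eta=V(\theta)$. The following fact is classical, and the argument is that of Stein (1956).

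**Proposition 2.1.** *Let $n\le2$, and consider a natural exponential family with natural parameter space $\mathbb R^n$. If (2.1) holds for every $\eta$, then $h=0$ almost everywhere.*

*Proof.* The function $\beta(\eta)=E_\eta h$ is smooth, and the right side of (2.1) equals $2\operatorname{div}\beta$. Let $I(r)=\int_{|\eta|\le r}E_\eta|h|^2\,d\eta$. The divergence theorem and the Cauchy–Schwarz inequality give $I(r)^2\lesssim r^{n-1}I'(r)$. If $I(r_0)>0$, then $1/I(r_0)\gtrsim\int_{r_0}^\infty r^{1-n}dr=\infty$, which is impossible. ∎

## 3 Shrinkage estimation at and above the critical dimension

Our first main result shows that (1.1) is sufficient.

**Theorem 3.1.** *Suppose that (1.1) holds, and let $K\ge1$. There is a bounded continuous function $h:\mathbb R^n\to[0,\infty)^n$, depending only on $n,a,b,K$, with the following property. For every $p$, the estimator with columns*

$$\hat\theta_{\cdot j}=Y_{\cdot j}-h(Y_{\cdot j}),\qquad j=1,\dots,p,$$

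*has risk at most that of $Y$ throughout $\mathcal P_{n,p}(a,b,K)$. The inequality is strict whenever some column $j$ has $P(Y_{ij}>K)>0$ for all $i$.*

**Remark 3.2.** The strictness condition holds if all the means in some column are at least $K$, so $Y$ is inadmissible. No relation between $n$ and $p$ is needed. The theorem concerns the existence of an improvement: we have not optimized the constants, and the reduction in risk that the proof guarantees is small.

The estimator is assembled from functions of one variable. For $1\le R\le S$, define

$$u(y)=\int_K^{\max(y,K)}z^{-b}\,dz,\qquad\kappa=\min(u,1),\qquad\psi_R=\Big(1+\frac uR\Big)^{-\lambda-1},$$

$$\phi_R=\kappa^2\psi_R,\qquad r_R=\kappa+\frac u{R+u},\qquad g_{R,S}=R^\lambda\,r_R\,\psi_S .$$

Then $0\le\phi_R\le1$ and $\kappa\le r_R\le2\kappa$, so that

$$g_{R,S}^2\le4R^{2\lambda}\phi_S. \tag{3.1}$$

The next lemma says that subtracting $g_{R,S}$ produces a gain at scale $R$, at the price of a loss of relative size $R^\lambda/S$ at scale $S$. It is proved in Appendix A.

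**Lemma 3.3.** *Let $\lambda<\infty$. There are constants $c>0$ and $C\ge1$ such that, for $1\le R\le S$ and every $X$ with law in $\mathcal C(a,b,K)$ and mean $\theta$,*

$$E\big[(X-\theta)g_{R,S}(X)\big]\ge c\Big(E\phi_R(X)-C\frac{R^\lambda}{S}E\phi_S(X)\Big).$$

*Proof of Theorem 3.1.* The risk is an average over columns. It therefore suffices to treat one column $X=(X_1,\dots,X_n)$, whose entries are independent. Write $\theta=EX$, and set

$$q=\frac{2(n-1)}n,\qquad\beta=\frac{\log(4C)}{\lambda_n-1},\qquad R_t=\exp\{\beta(q^t-1)\},\quad t\ge1.$$

Since $n\ge3$, we have $q>1$ and $\lambda_n>1$, so $1<R_1<R_2<\cdots$. Define $w_n=1$ and, for $t>n$,

$$\epsilon_t=CR_{t-n}^\lambda/R_t,\qquad w_t=2\epsilon_tw_{t-1}.$$

We claim that

$$M:=\sup_{t\ge n}2^tw_tR_t^2<\infty. \tag{3.2}$$

Let $\sigma_t=\sum_{s=1}^t\log R_s=\beta q(q^t-1)/(q-1)-\beta t$. Because $\lambda\le\lambda_n$,

$$\log(2^tw_tR_t^2)\le t\log(4C)+\sigma_t-2\sigma_{t-1}+\lambda_n\sigma_{t-n}+O(1).$$

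The exponential terms cancel, since $q^n-2q^{n-1}+\lambda_n=0$ by (2.3). The linear terms sum to $t\{\log(4C)-\beta(\lambda_n-1)\}=0$. This proves (3.2).

We now visit the coordinates cyclically. Let $i(t)\in\{1,\dots,n\}$ be congruent to $t$ modulo $n$, let $e_i$ be the $i$th unit vector, and define

$$\Phi_t(x)=\prod_{s=t-n+1}^{t}\phi_{R_s}(x_{i(s)}),\quad t\ge n,$$

$$G_t(x)=e_{i(t)}\,g_{R_{t-n},R_t}(x_{i(t)})\prod_{s=t-n+1}^{t-1}\phi_{R_s}(x_{i(s)}),\quad t>n.$$

The factors in each product involve distinct coordinates, and $i(t-n)=i(t)$. Independence and Lemma 3.3 therefore give

$$E\langle X-\theta,w_{t-1}G_t(X)\rangle\ge c\big(w_{t-1}E\Phi_{t-1}-\tfrac12w_tE\Phi_t\big). \tag{3.3}$$

By (3.1), $|w_{t-1}G_t|^2\le w_t^2R_t^2\Phi_t$. By (3.2), the series $G=\sum_{t>n}w_{t-1}G_t$ converges uniformly, and $\Sigma=\sum_{t\ge n}w_tE\Phi_t$ is finite. Summing (3.3), and applying the Cauchy–Schwarz inequality to the series, we obtain

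$$E\langle X-\theta,G\rangle\ge\frac c2\,\Sigma,\qquad E|G|^2\le\sum_{t>n}2^tw_t^2R_t^2\,E\Phi_t\le M\Sigma.$$

Take $h=cG/(2M)$. Then

$$2E\langle X-\theta,h\rangle-E|h|^2\ge\frac{c^2}{4M}\,\Sigma\ge\frac{c^2}{4M}\prod_{i=1}^nE\phi_{R_i}(X_i).$$

Since $\phi_R$ is positive on $(K,\infty)$, both assertions follow. ∎

## 4 Admissibility below the critical dimension

We construct exponential families whose variance oscillates between the two bounds. Let $T\ge1$, $s\in\mathbb R$ and $0<\varepsilon\le e^{-5}$. The implied constants in this section do not depend on $T$, $s$ or $\varepsilon$.

Put $\rho(t)=1+|t|/T$, and define the support points $t_k$, $k\in\mathbb Z$, by

$$\int_0^{t_k}\rho(t)^{-b/2}dt=k+s.$$

Any prescribed real number is a support point for a suitable $s$. Write $\rho_k=\rho(t_k)$ and $\delta_k=t_{k+1}-t_k$. As a function of the real variable $k$, $\log\rho_k$ has derivative of absolute value at most $\rho_k^{b/2-1}\le1$. Hence

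$$\delta_k\asymp\rho_k^{b/2},\qquad\Big|\log\frac{\delta_{k+1}}{\delta_k}\Big|\le1,\qquad\Big|\log\frac{\rho_{k+1}}{\rho_k}\Big|\le\min\{1,e\rho_k^{b/2-1}\}. \tag{4.1}$$

In particular, $|t_l-t_k|\lesssim\delta_ke^{|l-k|}$. Also, $\rho_k$ grows at most polynomially in $|k|$.

Let $v_k=\varepsilon\rho_k^{a-b}$. Define interlacing sequences $\eta_k<\zeta_k<\eta_{k+1}$ by $\eta_0=0$ and

$$\delta_k(\zeta_k-\eta_k)=\log(1/v_k),\qquad\delta_k(\eta_{k+1}-\zeta_k)=\log(1/v_{k+1}).$$

Let $F(\varepsilon,T,s)$ be the family generated by the measure on $\{t_k\}$ with $\mu(t_0)=1$ and $\mu(t_{k+1})=e^{-\delta_k\zeta_k}\mu(t_k)$. Thus

$$P_\eta(t_{k+1})/P_\eta(t_k)=\exp\{\delta_k(\eta-\zeta_k)\}. \tag{4.2}$$

At $\eta=\zeta_k$ the distribution is nearly uniform on $\{t_k,t_{k+1}\}$. At $\eta=\eta_k$ it is nearly concentrated at $t_k$, and each neighbor has $v_k$ times the probability of $t_k$.

**Proposition 4.1.** *The natural parameter space and the set of means of $F(\varepsilon,T,s)$ both equal $\mathbb R$. The member with mean $\theta$ satisfies*

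$$\operatorname{Var}(X)\gtrsim\varepsilon\rho(\theta)^a,\qquad E(X-\theta)^4\lesssim\rho(\theta)^{2b}.$$

*Proof.* We have $\eta_{k+1}-\eta_k\ge1/\delta_k$, and $\sum1/\delta_k\asymp\int\rho^{-b}dt$ diverges in both directions. Hence the intervals $[\zeta_{k-1},\zeta_k]$ cover $\mathbb R$. For $\eta$ in such an interval, the ratios (4.2) show that the normalizing sum is finite and that

$$P_\eta(t_l)\le\varepsilon^{|l-k|-1}P_\eta(t_k)\quad(l\ne k),\qquad P_\eta(t_k)\ge1/5. \tag{4.3}$$

Therefore $E(X-t_k)^4\lesssim\delta_k^4\asymp\rho_k^{2b}$. It follows that $|\theta-t_k|\lesssim\rho_k^{1/2}$, so that $\rho(\theta)\asymp\rho_k$ and $\theta\to\pm\infty$ with $\eta$. Finally, one neighbor of $t_k$ has probability at least $v_k/5$, so $\operatorname{Var}(X)\gtrsim v_k\delta_k^2\asymp\varepsilon\rho_k^a$. ∎

We now state the two converse results. The first concerns these parametric families, and the second concerns the full model.

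**Theorem 4.2.** *Let $n\ge3$ and $\lambda_n<\lambda<\infty$. There is $\varepsilon_0=\varepsilon_0(n,a,b)>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and let $X_1,\dots,X_n$ be independent, with $X_i$ drawn from $F(\varepsilon,T,s_i)$. If $X-h(X)$ has risk at most that of $X$ at every parameter value, then $h$ vanishes on the support of $X$.*

**Theorem 4.3.** *Suppose that (1.1) fails, and that $p=1$ or $a=0$. There is $K_0=K_0(n,a,b)$ such that $Y$ is admissible in $\mathcal P_{n,p}(a,b,K)$ for every $K\ge K_0$.*

**Remark 4.4.** Together with Theorem 3.1, this shows that (1.1) is necessary and sufficient for independent real observations. When $a=0$, it also shows that additional dependent coordinates cannot replace even one independent row. We do not claim necessity when both $p\ge2$ and $a>0$.

The proofs require two lemmas. The first expresses the expectations and covariances at $\eta_k$ and $\zeta_k$ through nearly diagonal matrices. Regard a function $f$ on the support as a function of $k$, and write $\nabla f(l)=f(l+1)-f(l)$. If $f$ has polynomial growth, then

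$$\operatorname{Cov}_\eta(X,f)=\sum_lc_\eta(l)\nabla f(l),\qquad c_\eta(l)=\sum_{r\le l<r'}P_\eta(t_r)P_\eta(t_{r'})(t_{r'}-t_r).$$

Define

$$P(k,l)=P_{\eta_k}(t_l),\quad Q(k,l)=P_{\zeta_k}(t_l),\quad J(k,l)=\frac{c_{\eta_k}(l)}{v_k\delta_k},\quad H(k,l)=\frac{4c_{\zeta_k}(l)}{\delta_k}.$$

For $\Lambda>1$ we use the submultiplicative norm $\|M\|=\sum_{d\in\mathbb Z}\Lambda^{|d|}\sup_k|M(k,k+d)|$.

**Lemma 4.5.** *For fixed $\Lambda$ and all sufficiently small $\varepsilon$, uniformly in $T$ and $s$, the matrices $P$ and $H$ are invertible and $\|H^{-1}-I\|\le1/2$. The norms of $P,P^{-1},H,Q,J$ are bounded by a constant depending only on $\Lambda$.*

*Proof.* By (4.2), $P_{\eta_k}(t_l)\le v_k\varepsilon^{|l-k|-1}$ for $l\ne k$. Likewise $P_{\zeta_k}(t_l)\le\varepsilon^d$ if $l$ is at distance $d$ from $\{k,k+1\}$. Hence $\|P-I\|\to0$ as $\varepsilon\to0$, and $\|Q\|$ stays bounded.

In $J(k,\cdot)$, group the pairs $(r,r')$ by their greatest distance $d\ge1$ from $k$. There are $O(d)$ pairs in a group. Each contributes $O(\varepsilon^{d-1}e^d)$, and only to entries with $|l-k|\le d$. Thus $\|J\|$ stays bounded.

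In $H(k,\cdot)$, the pair $(k,k+1)$ contributes $1+O(\varepsilon)$ to the diagonal entry alone. The $O(d)$ pairs at greatest distance $d\ge1$ from $\{k,k+1\}$ each contribute $O(\varepsilon^de^d)$ to entries with $|l-k|\le d+1$. Thus $\|H-I\|\to0$. The assertions about the inverses follow from the Neumann series. ∎

The second lemma is where the threshold enters. It is proved in Appendix B. Write $|x|_1=\sum_i|x_i|$.

**Lemma 4.6.** *Let $n\ge3$, $\lambda_n<\lambda<\infty$ and $N\ge\max(1,\gamma)$. There are a constant $C_0>0$ and functions $\Gamma_1,\dots,\Gamma_n:[0,\infty)^n\to[0,\infty)$ such that:*

*(i) $\Gamma_j(0)=0$, $\Gamma_j$ is $2N$-Lipschitz for $|\cdot|_1$, and $\Gamma_j(x)\ge N(|x|_1-C_0)$;*

*(ii) $\Gamma_i(x)\le\Gamma_j(x)+\gamma x_i$ for all $i,j$;*

*(iii) on the set $\Omega_j=\{x:\Gamma_j(x)+2x_j<1+|x|_1\}$, the function $\Gamma_j$ agrees with a function that does not depend on $x_j$.*

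*Proof of Theorem 4.2.* Here $b<1$. Set $N=\max\{\gamma,3/(1-b)\}$ and $\Lambda=e^{2N+1}$, and take $\varepsilon$ small enough for Lemma 4.5.

Index the support by $k\in\mathbb Z^n$. For the rest of the proof, a subscript $i$ or $j$ refers to a coordinate. Thus $\rho_i,\delta_i,v_i$ are evaluated at $k_i$ in the $i$th family, and $P_i,H_i,\nabla_i,\dots$ act on $k_i$. Operators on different coordinates commute. By (2.2), (4.3) and Proposition 4.1,

$$|h(k)|^2\lesssim\prod_i\rho_i. \tag{4.4}$$

In particular $h$ has polynomial growth, so matrices of finite norm may be applied to it and composed freely.

*Step 1: a pointwise inequality.* Put

$$f_j=\Big(\prod_{i\ne j}P_i\Big)h_j,\qquad U_j=\delta_jH_j\nabla_jf_j.$$

Fix $j$ and $k$. Give $X_j$ the parameter $\zeta_{k_j}$, and give every other $X_i$ the parameter $\eta_{k_i}$. Then $\operatorname{Cov}(X_j,h_j)=U_j(k)/4$, while for $i\ne j$,

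$$\operatorname{Cov}(X_i,h_i)=v_i\delta_iJ_iQ_jP_j^{-1}\nabla_if_i=v_iM_{ij}U_i,\qquad M_{ij}:=\delta_iJ_iH_i^{-1}\delta_i^{-1}Q_jP_j^{-1}.$$

The point $k$ has probability at least $5^{-n}$. With $Z_j=4\sum_{i\ne j}v_i|M_{ij}U_i|$, inequality (2.1) gives $5^{-n}|h|^2\le U_j+Z_j$. In particular $U_j\ge-Z_j$, so $|U_j|\le U_j+2Z_j$. Adding the two bounds, we obtain

$$5^{-n}|h|^2+|U_j|\le2U_j+3Z_j\quad\text{on }\mathbb Z^n. \tag{4.5}$$

*Step 2: the weights.* Let $\nu=\prod_i\delta_i^{-1}$ and $\xi_i=(1-b)\log\rho_i$, so that $v_i=\varepsilon e^{-\gamma\xi_i}$. For $L\ge1$ define

$$A_j(k)=\exp\{-L\,\Gamma_j(\xi/L)\}.$$

The implied constants below do not depend on $L$. Parts (i) and (ii) of Lemma 4.6 give

$$v_iA_j\le\varepsilon A_i,\qquad e^{-2N|\xi|_1}\le A_j\le\min\big\{1,e^{N(C_0L-|\xi|_1)}\big\}. \tag{4.6}$$

By (4.1), each of the weights $A_j$, $\nu A_j$ and $\nu\delta_jA_j$ changes by a factor of at most $\Lambda$ between neighboring points. For any such weight $W$, and any matrix $M$ acting on one coordinate,

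$$\sum_kW|Mf|\le\|M\|\sum_kW|f|,\qquad|WM|\le\|M\|\,W, \tag{4.7}$$

where $W$ is regarded as a row vector in the second inequality. Define

$$\mathcal H=\sum_j\sum_k\nu A_j|h|^2,\qquad\mathcal U=\sum_j\sum_k\nu A_j|U_j|.$$

For fixed $L$ we have $A_j=O(\prod_i\rho_i^{-3})$. By (4.4) and (4.7), these sums, and all those rearranged below, converge absolutely.

*Step 3: summation by parts.* Let $\tilde A_j=A_jH_j^{-1}$. By (4.7) and Lemma 4.5, $A_j/2\le\tilde A_j\le2A_j$. By (4.6) and (4.7),

$$\sum_j\sum_k\nu\tilde A_jZ_j\lesssim\varepsilon\sum_{i\ne j}\sum_k\nu A_i|M_{ij}U_i|\lesssim\varepsilon\,\mathcal U.$$

Since $\nu\delta_j$ does not depend on $k_j$,

$$\sum_k\nu\tilde A_jU_j=\sum_k\nu\delta_jA_j\nabla_jf_j=\sum_k\nu\delta_j\{A_j(k-e_j)-A_j(k)\}f_j(k).$$

Jensen's inequality and (4.7) give $\sum_k\nu A_jf_j^2\lesssim\mathcal H$. Now multiply (4.5) by $\nu\tilde A_j$, sum over $j$ and $k$, and apply the Cauchy–Schwarz inequality. This yields

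$$\mathcal H+\mathcal U\lesssim(\mathcal E\mathcal H)^{1/2}+\varepsilon\,\mathcal U,\qquad\mathcal E:=\sum_j\sum_k\nu\delta_j^2\frac{\{A_j(k)-A_j(k-e_j)\}^2}{A_j(k)}.$$

If $\varepsilon_0(n,a,b)$ is small enough, the term $\varepsilon\,\mathcal U$ is absorbed into the left side. Hence $\mathcal H\lesssim\mathcal E$.

*Step 4: the energy tends to zero.* By (4.1) and the Lipschitz bound,

$$\delta_j|A_j(k)-A_j(k-e_j)|\lesssim A_j\rho_j^{b-1}=A_je^{-\xi_j}.$$

So the $(j,k)$ term of $\mathcal E$ is $\lesssim\nu A_je^{-2\xi_j}$. By Lemma 4.6(iii), this term vanishes unless $\xi(k)/L$ or $\xi(k-e_j)/L$ lies outside $\Omega_j$. In that case

$$A_je^{-2\xi_j}\lesssim e^{-L-|\xi|_1}.$$

Since $N\ge2$, (4.6) also gives $A_je^{-2\xi_j}\le e^{2C_0L-2|\xi|_1}$. Take the geometric mean of these two bounds with weights $1-\alpha$ and $\alpha$, where $\alpha=1/(4C_0+2)$. We find

$$\mathcal E\lesssim e^{-L/2}\sum_k\nu\,e^{-(1+\alpha)|\xi|_1}\lesssim e^{-L/2}\Big(\int_{\mathbb R}\rho(t)^{-1-\alpha(1-b)}dt\Big)^n.$$

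The integral is finite, so $\mathcal H\to0$ as $L\to\infty$. But (4.6) gives $\mathcal H\ge\nu(k)e^{-2N|\xi(k)|_1}|h(k)|^2$ for every $k$ and $L$. Therefore $h=0$. ∎

*Proof of Theorem 4.3.* Suppose that (2.1) holds throughout the model. We show that $h(y)=0$ for every $y\in\mathbb R^{n\times p}$.

If $n\ge3$ and $\lambda=\infty$, first pass to a submodel by decreasing $b$ so that $\lambda_n<\lambda<\infty$. Take $\varepsilon=\varepsilon_0$ from Theorem 4.2 if $n\ge3$, and $\varepsilon=e^{-5}$ if $n\le2$.

Given $y$, put $d_{ij}=y_{ij}-y_{i1}$ and $T=1+\max|d_{ij}|$. Choose $s_i$ so that $y_{i1}$ is a support point of $F(\varepsilon,T,s_i)$. Let $X_i$ be independent observations from these families, and set $Y_{ij}=X_i+d_{ij}$.

If $\theta_{ij}\ge1$, then $\rho(EX_i)\le3\theta_{ij}$. If in addition $p=1$ or $a=0$, then $\rho(EX_i)^a\ge\theta_{ij}^a$. By Proposition 4.1, all these laws of $Y$ belong to $\mathcal P_{n,p}(a,b,K)$ for $K\ge K_0$, where $K_0$ does not depend on $y$ or $p$.

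Let $\bar h_i=p^{-1}\sum_jh_{ij}(Y)$, regarded as a function of $X$. By (2.1),

$$pE|\bar h|^2\le E|h(Y)|^2\le2p\,E\langle X-EX,\bar h\rangle.$$

Theorem 4.2, or Proposition 2.1 when $n\le2$, shows that $\bar h=0$. Hence $E|h(Y)|^2=0$. Since $P(Y=y)>0$, we conclude that $h(y)=0$. ∎

## 5 Shrinkage estimation for the natural exponential families

In an exponential family, condition (B) follows from an upper bound on the variance function. The threshold can therefore be stated in terms of that function alone.

**Corollary 5.1.** *Let $X_1,\dots,X_n$ be independent observations from one-dimensional natural exponential families, not necessarily the same. Suppose that, for some $K\ge1$, their variance functions are defined on $[K,\infty)$ and satisfy*

$$\theta^a/K\le V_i(\theta)\le K\theta^b,\qquad\theta\ge K. \tag{5.1}$$

*If (1.1) holds, then $X$ is inadmissible for its mean. If (1.1) fails, there is a single family satisfying (5.1), for some $K$, such that $n$ independent observations from it are admissible for their means.*

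*Proof.* Consider a member with mean $\theta\ge2K$. On $[\theta/2,2\theta]$ the variance function is at most $2K\theta^b$. Since $d\theta/d\eta=V_i(\theta)$, the mean stays in this interval when $\eta$ changes by at most $z=\theta^{-b/2}/(4K)$. Taylor's formula for the cumulant-generating function then gives

$$\log Ee^{\pm z(X_i-\theta)}\le Kz^2\theta^b\le1.$$

Hence $E(X_i-\theta)^4\le24ez^{-4}$, and each family lies in $\mathcal C(a,b,K')$ for some $K'$. Theorem 3.1 proves the first assertion.

For the second, take $F(\varepsilon,1,0)$, with $\varepsilon$ chosen, and $b$ decreased if necessary, as in the proof of Theorem 4.3. Proposition 4.1 gives (5.1), and Theorem 4.2 or Proposition 2.1 gives admissibility. ∎

Define the *critical dimension* of a one-dimensional family to be the least $n$ for which $n$ independent observations from it, with unrelated parameters, are inadmissible for their means. Inadmissibility persists in all higher dimensions, because the additional coordinates can be left unchanged.

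**Corollary 5.2.** *The critical dimensions of the natural exponential families with natural parameter space $\mathbb R$ are exactly $3,4,5,\dots$ and $\infty$.*

*Proof.* Proposition 2.1 excludes $1$ and $2$, and the normal family gives $3$. The Bernoulli family gives $\infty$, as one sees by letting the mean tend to each vertex of the cube in (2.2).

For $n\ge4$, take $a=0$ and $b=1-1/\lambda_n$, so that $\lambda=\lambda_n>\lambda_{n-1}$. For small $\varepsilon$, observations from $F(\varepsilon,1,0)$ are admissible in dimension $n-1$ by Theorem 4.2. They are inadmissible in dimension $n$ by Proposition 4.1 and Theorem 3.1. ∎

The set of means of $F(\varepsilon,1,0)$ is all of $\mathbb R$, so in these examples $X$ is the maximum likelihood estimator at every sample point.

We finish with the setting of Siapoutis, Richards and Sriperumbudur (2020). There the rows are independent and $\operatorname{Var}(Y_{ij})=V(\theta_{ij})/\tau_{ij}$, where $V(t)=\nu_0+\nu_1t+\nu_2t^2$ is known and is positive on the set of means.

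**Corollary 5.3.** *Let $\nu_2=0$. Suppose that the $\tau_{ij}$, which may be unknown, lie in a known compact subinterval of $(0,\infty)$. Suppose also that the kurtosis of $Y_{ij}$ is at most a known constant whenever $|\theta_{ij}|$ exceeds a known constant. Then, for every $n\ge3$ and $p\ge1$, a single estimator dominates $Y$ over all such distributions.*

*Proof.* Replacing $Y$ by $-Y$ if necessary, we may assume that $\nu_1\ge0$. For large $K$, the entries have laws in $\mathcal C(0,0,K)$ if $\nu_1=0$, and in $\mathcal C(1,1,K)$ if $\nu_1>0$. In both cases $\lambda=1$, and Theorem 3.1 applies. ∎

**Remark 5.4.** Among the diagonal multivariate natural exponential families, Corollary 5.3 covers the normal and Poisson types. With exactly normal or Poisson margins and known $\tau_{ij}$, the classical estimators can already be applied column by column. The corollary removes the need to know either the margins or the $\tau_{ij}$. For the gamma and negative multinomial types, $\nu_2>0$ and $V(t)\ge\nu_2t^2$, so the multiple $\tau_{ij}Y_{ij}/(\tau_{ij}+\nu_2)$ improves on each entry separately. The multinomial type has bounded means, and Theorem 3.1 gives no improvement for it.

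# Appendix

## A Proof of Lemma 3.3

Suppose first that $\theta<K$. The function $g_{R,S}$ vanishes for $y\le K$, and $y-\theta\ge u(y)\ge\kappa(y)$ for $y>K$. Hence

$$(y-\theta)g_{R,S}(y)\ge\kappa(y)^2\psi_S(y)\ge\phi_R(y)$$

for all $y$, which proves the lemma in this case.

Now let $\theta\ge K$ and put $\omega=1+u(\theta)$. Then $\omega\asymp\theta^{1-b}$ if $b<1$, and $\omega\asymp1+\log\theta$ if $a=b=1$. In both cases

$$\theta^{a-b}\asymp\omega^{-\gamma},\qquad\theta^{1-b}\lesssim\omega,\qquad\omega^{\lambda+1}\lesssim\theta^{3-2b}.$$

If $y\asymp\theta$, then $1+u(y)\asymp\omega$. Consequently $R+u(y)\asymp R+u(\theta)$ and $\psi_R(y)\asymp\psi_R(\theta)$, uniformly in $R\ge1$.

Let $B=\{|X-\theta|\le\theta/2\}$. By (B),

$$P(B^c)\lesssim\theta^{2b-4}\lesssim\omega^{-\lambda-1},\qquad E[(X-\theta)^2;B^c]\lesssim\theta^{2b-2}\lesssim\theta\,\omega^{-\lambda-1}. \tag{A.1}$$

We next find an event $B'$ with the following properties:

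- $P(B')\gtrsim1$ and $E[(X-\theta)^2;B']\gtrsim\theta^a$;
- on $B'$ we have $X\ge K$, $X\asymp\theta$ and $\kappa(X)\gtrsim1$.

Since $\lambda<\infty$, we have $\theta^{2b-2}=o(\theta^a)$ as $\theta\to\infty$. By (A) and (A.1), we may take $B'=B$ when $\theta$ exceeds a constant $\theta_1$.

For $K\le\theta\le\theta_1$, conditions (A), (B) and Hölder's inequality give $E(X-\theta)_+=\frac12E|X-\theta|\gtrsim1$. For $0<z<1$ we also have

$$E(X-\theta)_+\le z+z\operatorname{Var}(X)+z^{-1}P(z\le X-\theta\le1/z).$$

So in this range we may take $B'=\{z\le X-\theta\le1/z\}$ for a small constant $z$.

The lemma follows from three estimates. First, uniformly in $R\ge1$,

$$E\phi_R(X)\asymp\psi_R(\theta). \tag{A.2}$$

The lower bound follows by restricting to $B'$. The upper bound follows by splitting over $B$ and $B^c$, and using (A.1) with $\psi_R(\theta)\ge\omega^{-\lambda-1}$.

Second, $r_R$ is nondecreasing, and its slope at $y>K$ is at least $Ry^{-b}/(R+u(y))^2$. The variable $(X-\theta)\{r_R(X)-r_R(\theta)\}$ is nonnegative. Restricting it to $B'$ and using $\omega\le R+u(\theta)$, we obtain

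$$R^\lambda\operatorname{Cov}(X,r_R(X))\gtrsim\frac{\omega^{-\gamma}R^{\lambda+1}}{(R+u(\theta))^2}\ge\psi_R(\theta). \tag{A.3}$$

Third, we claim that

$$E\big[|X-\theta|\,|\psi_S(X)-\psi_S(\theta)|\big]\lesssim\psi_S(\theta)/S. \tag{A.4}$$

On $[\theta/2,3\theta/2]$ we have $|\psi_S'|\lesssim\theta^{-b}\psi_S(\theta)/S$. Since $\operatorname{Var}(X)\lesssim\theta^b$, the contribution of $B$ satisfies (A.4).

On $B^c$ we have $|u(X)-u(\theta)|\lesssim\omega|X-\theta|/\theta$. Indeed, the left side is at most $u(\theta)$ if $X<\theta/2$, and at most $\theta^{-b}(X-\theta)$ if $X>3\theta/2$. Hence, on $B^c$,

$$|\psi_S(X)-\psi_S(\theta)|\lesssim\min(1,\omega/S)\,|X-\theta|/\theta.$$

By (A.1), the contribution of $B^c$ is $\lesssim\min(1,\omega/S)\,\omega^{-\lambda-1}$. This is $\lesssim\psi_S(\theta)/S$, because $\psi_S(\theta)\gtrsim\min(1,S/\omega)^{\lambda+1}$. This proves (A.4).

Now write

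$$g_{R,S}(X)-g_{R,S}(\theta)=R^\lambda\psi_S(\theta)\{r_R(X)-r_R(\theta)\}+R^\lambda r_R(X)\{\psi_S(X)-\psi_S(\theta)\}.$$

Since $r_R\le2$, estimates (A.3) and (A.4) give positive constants $c_1,C_1$ with

$$E[(X-\theta)g_{R,S}(X)]\ge c_1\psi_R(\theta)\psi_S(\theta)-C_1\frac{R^\lambda}S\psi_S(\theta).$$

If $u\le S$, then $\psi_S\ge2^{-\lambda-1}$. If $u>S$, then $\psi_R/\psi_S\le(2R/S)^{\lambda+1}\lesssim R^\lambda/S$. In either case,

$$\psi_R\lesssim\psi_R\psi_S+\frac{R^\lambda}{S}\psi_S.$$

Combining the last two displays with (A.2) completes the proof. ∎

## B Proof of Lemma 4.6

Consider states $(y,f)\in[0,\infty)^n\times[0,\infty)$. A *$j$-move* replaces $f$ by $f'=f+\gamma y_j$, and then replaces $y_j$ by any number $y_j'$ satisfying

$$0\le y_j'\le1+\sum_{i\ne j}y_i-f'. \tag{B.1}$$

The move is possible only if the right side is nonnegative. Let $\mathcal S_j$ be the set of states reachable from $(0,0)$ by a finite sequence of moves that ends with a $j$-move. Note that $(0,0)\in\mathcal S_j$. We first show that the vectors $y$ of all reachable states are uniformly bounded.

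*Step 1: reduction to increasing sequences.* For a finite list $Z$ of nonnegative numbers, padded with zeros if necessary, let

$$\Psi(Z)=1+\lambda\cdot(\text{sum of the $n-1$ largest entries})-\gamma\cdot(\text{sum of all entries}).$$

Call a sequence *feasible* if $0\le z_t\le\Psi(z_1,\dots,z_{t-1})$ for every $t$. The values assigned by successive moves form a feasible sequence. Indeed, in (B.1) at most $n-1$ earlier values remain in place, and $f'$ is $\gamma$ times the sum of the others.

Adjoining $z$ to $Z$ changes $\Psi$ by

$$\Delta(z\mid Z)=\lambda(z-Z_{(n-1)})_+-\gamma z,$$

where $Z_{(n-1)}$ is the $(n-1)$th largest entry of $Z$. This increment does not increase when $Z$ is enlarged.

Let $z_1,\dots,z_{r+1}$ be a shortest feasible sequence ending in a given value. Then $\Delta(z_t\mid z_1,\dots,z_{t-1})>0$ for all $t\le r$. Otherwise, deleting $z_t$ would decrease no later value of $\Psi$ and would give a shorter feasible sequence.

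Suppose that $z_t>z_{t+1}$ for some $t<r$, and put $Z=(z_1,\dots,z_{t-1})$. Since $\Delta(z_{t+1}\mid Z)\ge\Delta(z_{t+1}\mid Z,z_t)>0$, we have

$$z_{t+1}<z_t\le\Psi(Z)\le\Psi(Z,z_{t+1}).$$

Interchanging $z_t$ and $z_{t+1}$ therefore gives another shortest feasible sequence. After finitely many interchanges, we may assume that $z_1\le\dots\le z_r$.

*Step 2: the delay inequality.* Let $\sigma_t=z_1+\dots+z_t$, with $\sigma_t=0$ for $t\le0$. Feasibility now gives

$$\sigma_t\le1+2\sigma_{t-1}-\lambda\sigma_{t-n},\qquad1\le t\le r+1. \tag{B.2}$$

Fix $\lambda'\in(\lambda_n,\lambda)$ and put $\sigma^*=\max\{1,1/(\lambda-\lambda')\}$. If $\sigma_{r+1}<\sigma^*$, then $z_{r+1}$ is bounded. Otherwise, let $t_0$ be the first index with $\sigma_{t_0}\ge\sigma^*$. Then $\sigma_{t_0}\le3\sigma^*$, and afterwards $\sigma_t$ at most triples at each step. Moreover,

$$\sigma_t\le2\sigma_{t-1}-\lambda'\sigma_{t-n},\qquad t_0+n\le t\le r+1.$$

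For $l\ge1$ with $t_0+ln\le r+1$, let $q_l$ be the largest ratio $\sigma_t/\sigma_{t-1}$ over $t_0+ln\le t\le r+1$. Then $1\le q_l\le2$. Whenever $q_{l+1}$ is defined, (2.3) gives

$$q_{l+1}\le2-\lambda'q_l^{1-n}\le q_l-2^{1-n}(\lambda'-\lambda_n).$$

Thus $r+1-t_0$ is bounded in terms of $n$ and $\lambda$, and so is $z_{r+1}\le\sigma_{r+1}$. Hence there is $C_0$ such that $|y|_1\le C_0$ for every reachable state.

*Step 3: the functions.* Define

$$d_j(x)=\inf_{(y,f)\in\mathcal S_j}\{f+N|x-y|_1\},\qquad d=\min_jd_j,\qquad\Gamma_j(x)=\min\{d_j(x),\,d(x)+\gamma x_j\}.$$

Each $d_j$ is $N$-Lipschitz, vanishes at $0$, and is at least $N(|x|_1-C_0)$. Since $\gamma\le N$, this proves (i). Property (ii) follows from $\Gamma_i\le d+\gamma x_i$ and $d\le\Gamma_j$.

For (iii), we show that $\Gamma_j$ agrees on $\Omega_j$ with

$$D_j(x)=\inf_{(y,f)\in\mathcal S_j}\Big\{f+N\sum_{i\ne j}|x_i-y_i|\Big\},$$

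which does not depend on $x_j$. Fix $x\in\Omega_j$, and let $\epsilon>0$ be small enough that

$$\Gamma_j(x)+\epsilon+x_j<1+\sum_{i\ne j}x_i. \tag{B.3}$$

We first prove that $D_j(x)\le\Gamma_j(x)$. This is clear if $\Gamma_j(x)=d_j(x)$. Otherwise, choose a reachable state $(y,f)$ with $f+N|x-y|_1+\gamma x_j\le\Gamma_j(x)+\epsilon$. Since $N\ge\gamma$, the number $f'=f+\gamma y_j$ satisfies

$$f'+N\sum_{i\ne j}|x_i-y_i|\le\Gamma_j(x)+\epsilon.$$

By (B.3) and $N\ge1$, we have $f'<1+\sum_{i\ne j}y_i$. So a $j$-move from $(y,f)$ is possible, and $D_j(x)\le\Gamma_j(x)+\epsilon$. Letting $\epsilon\to0$ gives the inequality.

Conversely, choose $(y,f)\in\mathcal S_j$ with $f+N\sum_{i\ne j}|x_i-y_i|\le D_j(x)+\epsilon$. Since $D_j(x)\le\Gamma_j(x)$, inequality (B.3) gives $x_j<1+\sum_{i\ne j}y_i-f$. By (B.1), the last move could have assigned the value $x_j$ to the $j$th coordinate, with the same $f$. Therefore $\Gamma_j(x)\le d_j(x)\le D_j(x)+\epsilon$. Letting $\epsilon\to0$ proves (iii). ∎
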